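# On the Severity of Braess's Paradox: A Simple Proof That Network Design Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study selfish routing between one source and one sink in a directed network. Parallel edges are allowed, and latency functions are non-negative, continuous and non-decreasing. Roughgarden proved that deleting edges from such a network on $n$ vertices can lower the equilibrium latency by a factor of $\lfloor n/2\rfloor$ but no more. He also proved that, unless $P=NP$, no polynomial-time algorithm approximates the best subnetwork within a smaller factor.

We give a simpler proof of this theorem, with the exact factor for every fixed $n$. The upper bound follows from the pigeonhole principle, applied to one chain of cuts. The lower bound is a reduction from Subset Sum to a ladder-shaped network. In any subnetwork with latency below $\lfloor n/2\rfloor$, the edges that survive in some rung form a solution to the Subset Sum instance.

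# 1 Introduction

### Selfish Routing and Braess's Paradox

Suppose that traffic, made up of many tiny users, must cross a network from a source $s$ to a sink $t$, and that edges slow down as they fill up. If users choose their own routes, the natural steady state is a *Nash flow*, in which everyone is on a fastest path [1, 12]. All users then have the same travel time, which we write as $L(G)$ for a network $G$.

Braess [2] discovered that a subgraph $H$ of $G$ can have $L(H)<L(G)$, so that closing a road helps every driver. How large can this improvement be? And can we find the roads that should be closed?

### Network Design

Roughgarden [11] answered both questions. His problem General Latency Network Design asks for a subgraph $H$ of $G$ that minimizes $L(H)$, and his main theorem is the following.

**Theorem 1.1 ([11])** *Fix $n\ge2$, and consider directed networks with $n$ vertices, one source, one sink, and non-negative, continuous, non-decreasing latency functions. Parallel edges are allowed.*

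*(a) Every subgraph $H$ of such a network $G$ satisfies $L(G)\le\lfloor n/2\rfloor\cdot L(H)$.*

*(b) There are such a network $G$ and a subgraph $H$ with $L(G)=\lfloor n/2\rfloor$ and $L(H)=1$.*

*(c) If $P\ne NP$ and $\epsilon>0$, then General Latency Network Design has no $(\lfloor n/2\rfloor-\epsilon)$-approximation algorithm on these networks.*

These are Theorem 4.2, Proposition 4.4 and Theorem 4.8 of [11]. Together they say that the *trivial algorithm*, which deletes nothing, has the best guarantee available in polynomial time unless $P=NP$.

The original proof of (a) makes a Nash flow acyclic, sorts the vertices compatibly with both the flow and its distance labels, and advances through this order two vertices at a time. The simplest earlier proof that we know is due to Lin, Roughgarden, Tardos and Walkover [8, 9]. They use a cut argument to find an *alternating path* for two Nash flows, split the path into forward and backward segments, and track the distance labels from segment to segment. Their method also bounds the improvement in terms of the number of deleted edges. Alternating paths have since been used for risk-averse and perturbed equilibria [7, 10].

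Parts (b) and (c) were proved with the *Braess graphs* of [11], which remain a standard source of extreme examples [3, 4]. Part (c) takes the most work, and we know of no earlier proof of it other than Roughgarden's. He encodes a Partition instance in bundles of parallel edges, and simulates capacities with a smoothing parameter and a penalty value. For a "no" instance he then examines three kinds of subgraph: those missing certain edges at the source or sink, those with a bundle that is too thin, and the rest. The first two kinds need capacity estimates, and the third needs the construction of a Nash flow.

### Our Results

We prove all of Theorem 1.1. We take only two facts from the literature: the equilibrium latency is well defined, and Subset Sum is NP-complete.

- **The upper bound.** We interlace the level sets of two functions on the vertices to get a single chain of cuts. The Nash flow sends exactly the traffic rate out of every other cut, and strictly more out of the cuts in between. Consecutive cuts are therefore different, and counting vertices finishes the proof. No acyclic flow, vertex ordering, alternating path or induction is needed.

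- **The lower bound.** This is the main simplification. We replace the Braess graph by a ladder, which is a series of $\lfloor n/2\rfloor$ stages separated by rungs. Under *every* feasible flow, each stage has a used edge of latency at least 1. These latencies add up unless the two ends of some rung are at different distances from the source, and in a subgraph of latency below $\lfloor n/2\rfloor$ such a rung solves the Subset Sum instance. One argument thus covers all subgraphs, and we never need to find their Nash flows. Every latency function has the form $\max\{\alpha,x-\beta\}$ with $\alpha\in\{0,1\}$ and $\beta$ an integer.

Several ingredients come from [11]: comparing the distance labels of two Nash flows across an edge, encoding numbers as capacities of parallel edges, and scaling those numbers to absorb small errors. The ladder itself is a Braess graph whose stars at $s$ and $t$ have been replaced by paths. Level sets of vertex potentials are a standard tool in network flows. Our contributions are the interlaced chain and the stage-by-stage argument that the ladder makes possible.

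We do not revisit the separate results of [11] on linear and other restricted latency functions, or the finer bounds of [8, 9].

### Organization

Section 2 sets up the model. Parts (a), (b) and (c) of Theorem 1.1 are proved in Subsections 3.1, 3.2 and 3.3, respectively. Section 4 poses two questions.

# 2 Preliminaries

## 2.1 The Model

An *instance* $(G,r,\ell)$ has three parts:

- a directed multigraph $G=(V,E)$ with distinct vertices $s,t$ and at least one $s$-$t$ path;
- a traffic rate $r>0$;
- a continuous, non-decreasing latency function $\ell_e:[0,\infty)\to[0,\infty)$ for each edge $e$.

A *feasible flow* $f$ assigns non-negative amounts, with total $r$, to the simple $s$-$t$ paths. We write $f_e$ for the total amount on paths through $e$. A path or edge is *used* if it carries a positive amount. The latency of a path $P$ is $\sum_{e\in P}\ell_e(f_e)$.

## 2.2 Nash Flows and Network Design

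**Definition 2.1** A feasible flow is a *Nash flow* if every used path has minimum latency among all $s$-$t$ paths.

**Proposition 2.2 ([1])** *Every instance has a Nash flow, and the minimum latency of an $s$-$t$ path is the same in all of its Nash flows.*

This latency is $L(G)$. A subgraph $H$ keeps the vertices, the traffic rate and the latency functions of $G$, but only some of the edges. If $H$ has no $s$-$t$ path, we put $L(H)=\infty$. We view a flow in $H$ as a flow in $G$ that is zero on the deleted edges. A *$c$-approximation algorithm* finds, in polynomial time, a subgraph whose latency is at most $c\cdot\min_H L(H)$.

## 2.3 Distance Labels

Given a Nash flow $f$ of latency $L$, let $\mathrm{dist}(v)\in[0,\infty]$ be the distance from $s$ to $v$ under the edge lengths $\ell_e(f_e)$. The *label* of $v$ is $d(v)=\min\{\mathrm{dist}(v),L\}$. All labels lie between $d(s)=0$ and $d(t)=L$. We need one standard property of shortest paths.

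**Proposition 2.3** *For every edge $e=(v,w)$ of the network in which $f$ is a Nash flow,*
$$d(w)-d(v)\le \ell_e(f_e),$$
*with equality if $e$ is used.*

*Proof:* The inequality $\mathrm{dist}(w)\le \mathrm{dist}(v)+\ell_e(f_e)$ survives truncation at $L$, because $\ell_e\ge0$. A used edge lies on a shortest $s$-$t$ path. Every prefix of that path is a shortest path of length at most $L$, which gives equality. ■

# 3 General Latency Functions

Throughout this section, $m=\lfloor n/2\rfloor$.

## 3.1 An $\lfloor n/2\rfloor$-Approximation Algorithm

We begin with the guarantee of the trivial algorithm.

**Theorem 3.1** *If $(G,r,\ell)$ is an instance with $n$ vertices and $H$ is a subgraph of $G$, then $L(G)\le m\cdot L(H)$.*

*Proof:* Put $L^*=L(H)$ and suppose that $L(G)>mL^*$. Let $f$ and $f^*$ be Nash flows in $G$ and $H$, with labels $d$ and $d^*$. Define
$$A_i=\{v: d(v)\le iL^*\},\qquad B_i=\{v: d(v)-d^*(v)\le iL^*\}.$$
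Since $0\le d^*\le L^*$ and $d(t)>mL^*$,
$$\{s\}\subseteq A_0\subseteq B_0\subseteq A_1\subseteq\cdots\subseteq B_{m-1}\subseteq A_m\subseteq V\setminus\{t\}.$$
We make two claims about the sets in this chain.

(C1) The edges leaving $A_i$ carry exactly $r$ units of $f$.

(C2) The edges leaving $B_i$ carry more than $r$ units of $f$.

For (C1), Proposition 2.3 shows that $d$ never decreases along a path used by $f$. Each such path therefore leaves $A_i$ exactly once.

For (C2), let $e=(v,w)$ be an edge that leaves $B_i$ and is used by $f^*$. The function $d-d^*$ is larger at $w$ than at $v$, so
$$\ell_e(f_e)\ \ge\ d(w)-d(v)\ >\ d^*(w)-d^*(v)\ =\ \ell_e(f^*_e).$$
As $\ell_e$ is non-decreasing, $f_e>f^*_e$. These edges together carry at least $r$ units of $f^*$, and hence more than $r$ units of $f$.

By the two claims, the $2m+1$ sets $A_0,B_0,\dots,A_m$ are strictly increasing. This is impossible, because their sizes lie between $1$ and $n-1\le 2m$. ■

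## 3.2 The Ladder Graphs

If $m=1$, parts (b) and (c) of Theorem 1.1 are witnessed by a single edge of constant latency 1. If $n$ is odd, we can add an isolated vertex to a network with $n-1$ vertices. So from now on we assume that $n=2m\ge4$.

Let $a_1,\dots,a_p$ be positive integers and let $b\ge0$ be an integer. The *ladder* $G$ for these numbers has top vertices $s=u_0,u_1,\dots,u_{m-1}$ and bottom vertices $w_1,\dots,w_{m-1},w_m=t$; see Figure 1.

```
s = u0 ---> u1 ---> u2 ---> u3
      \     | \     | \     | \
        \   |   \   |   \   |   \
          v v     v v     v v     v
            w1 ---> w2 ---> w3 ---> w4 = t
```

Figure 1: The ladder for $m=4$. Each vertical arrow is a rung of $p$ parallel edges.

Each edge $e$ has a *quota* $q_e$, in terms of which we define its latency.

| Edge | Range | Quota $q_e$ | Latency $\ell_e(x)$ |
|---|---|---|---|
| top edge $(u_{i-1},u_i)$ | $1\le i<m$ | $(m-i)(b+2)$ | $\max\{0,\ x-q_e\}$ |
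| bottom edge $(w_{i-1},w_i)$ | $1<i\le m$ | $(i-1)(b+2)$ | $\max\{0,\ x-q_e\}$ |
| diagonal $(u_{i-1},w_i)$ | $1\le i\le m$ | $2$ | $\max\{1,\ x-q_e+1\}$ |
| $j$th copy of $(u_i,w_i)$ | $1\le i<m,\ 1\le j\le p$ | $a_j$ | $\max\{0,\ x-q_e+1\}$ |

The traffic rate is
$$r=(m-1)(b+2)+2.$$

*Rung $i$* consists of the $p$ copies of $(u_i,w_i)$. *Stage $i$* consists of the two or three edges that lead from a vertex with subscript $i-1$ to one with subscript $i$. Every $s$-$t$ path contains exactly one edge of each stage, and the quotas in each stage sum to $r$.

Every $s$-$t$ path also crosses from the top to the bottom exactly once, on a diagonal or a rung edge, and this edge determines the path. We can therefore specify a flow by saying how much crosses on each such edge.

**Proposition 3.2** *Let $G$ be the ladder for $a_1,\dots,a_p$ and $b$.*

*(i) If $\sum_{j\in J}a_j=b$ for some $J\subseteq\{1,\dots,p\}$, then $G$ has a subgraph $H$ with $L(H)=1$.*

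*(ii) If $\sum_{j=1}^p(a_j-1)\ge b+2$, then $L(G)=m$.*

*Proof:* In each case we give a feasible flow under which all $s$-$t$ paths have the same latency. Such a flow is a Nash flow.

For (i), delete from every rung the copies with $j\notin J$. Send $q_e$ units across each diagonal and each remaining rung edge $e$, for a total of $2m+(m-1)b=r$. Then $b+2$ units cross out of each of $u_1,\dots,u_{m-1}$, and $b+2$ units cross into each of $w_1,\dots,w_{m-1}$. So the top and bottom edges carry exactly their quotas and have latency 0. All crossing edges have latency 1, and hence so do all paths.

For (ii), send $b+2$ units across each rung, with at most $a_j-1$ on the $j$th copy. Send one more unit across the first diagonal and one across the last. Every top and bottom edge now carries one unit more than its quota. Thus all stage edges have latency 1, all rung edges have latency 0, and all paths have latency $m$. ■

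Taking $p=1$, $a_1=3$, $b=0$ and $J=\emptyset$ gives part (b) of Theorem 1.1.

**Corollary 3.3** *For every $n\ge2$, there are an instance $(G,r,\ell)$ with $n$ vertices and no parallel edges, and a subgraph $H$, such that $L(G)=\lfloor n/2\rfloor$ and $L(H)=1$.*

## 3.3 Proof of Hardness

In Subset Sum we are given positive integers $a_1,\dots,a_p$ and $b$ in binary, and must decide whether $\sum_{j\in J}a_j=b$ for some set $J$. This problem is NP-complete [6; 5, SP13]. Multiplying all of the numbers by
$$M=(p+6)m$$
does not change the answer. After this scaling, Proposition 3.2(i) has a strong converse.

**Proposition 3.4** *Let $G$ be the ladder for positive multiples $a_1,\dots,a_p,b$ of $M$, and let $H$ be a subgraph with $L(H)<m$. Then for some rung, the set $J$ of copies present in $H$ satisfies $\sum_{j\in J}a_j=b$.*

*Proof:* Let $f$ be a Nash flow in $H$, with labels $d$. For each edge $e$ of $G$, deleted or not, call $f_e-q_e$ its *excess*. In each stage the flows and the quotas both sum to $r$, so the excesses sum to zero.

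We first show that every rung carries about $b$ units. Every excess is less than $m$: an unused edge has negative excess, and a used edge has $f_e-q_e\le\ell_e(f_e)\le L(H)$. A stage has at most three edges, so every stage edge has excess between $-2m$ and $m$. By conservation at $u_i$, the flow $y_i$ across rung $i$ equals the flow on the top edge entering $u_i$, minus the flow on the one or two stage edges leaving $u_i$. The same combination of quotas equals $b$. Hence
$$|y_i-b|<6m. \tag{1}$$
In particular $y_i>0$, so $d(u_i)\le d(w_i)$ by Proposition 2.3.

Next, every stage has a used edge of latency at least 1. If the diagonal is used, it is such an edge. If not, it has excess $-2$, so the top or bottom edge has excess at least 1. Suppose that $d(u_i)=d(w_i)$ for all $1\le i<m$. Then labels depend only on subscripts, and by Proposition 2.3 they rise by at least 1 in each of the $m$ stages. This contradicts $d(t)<m$. So $d(u_i)<d(w_i)$ for some $i$.

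Let $J$ be the set of copies of rung $i$ present in $H$. By Proposition 2.3 each of them has positive latency, so its excess lies between $-1$ and $m$. Thus $|y_i-\sum_{j\in J}a_j|\le pm$, and (1) gives
$$\Big|\sum_{j\in J}a_j-b\Big|<(p+6)m=M.$$
The left-hand side is a multiple of $M$, so it is zero. ■

Part (c) of Theorem 1.1 follows.

**Theorem 3.5** *Fix $n\ge4$ and $\epsilon>0$. Unless $P=NP$, General Latency Network Design has no $(\lfloor n/2\rfloor-\epsilon)$-approximation algorithm on multigraphs with $n$ vertices. This holds even if the graph is acyclic and every latency function is $\max\{\alpha,x-\beta\}$, with $\alpha\in\{0,1\}$ and $\beta$ a non-negative integer given in binary.*

*Proof:* Given a Subset Sum instance, scale it by $M$ and build its ladder, which takes polynomial time. Run the supposed algorithm to get a subgraph $H$. Answer "yes" if, in some rung, the quotas of the edges present in $H$ sum to $b$, and "no" otherwise.

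A "yes" answer is clearly correct. Conversely, if the instance has a solution, then $L(H)\le m-\epsilon$ by Proposition 3.2(i), and we answer "yes" by Proposition 3.4. ■

We also recover the hardness of detecting Braess's Paradox [11, Corollary 4.9]. In the terminology of [11], an instance is *paradox-free* if no subgraph $H$ has $L(H)<L(G)$, and *paradox-ridden* if some subgraph has $L(G)=\lfloor n/2\rfloor\cdot L(H)$.

**Corollary 3.6** *For every fixed $n\ge4$, it is NP-hard to distinguish paradox-free from paradox-ridden instances on multigraphs with $n$ vertices.*

*Proof:* Subset Sum is trivial when $\sum_ja_j\le b$, so assume that $\sum_j a_j>b$. After scaling, $\sum_j(a_j-1)\ge b+M-p\ge b+2$, so the ladder has $L(G)=m$ by Proposition 3.2(ii). For a "yes" instance it is paradox-ridden by Proposition 3.2(i). For a "no" instance it is paradox-free by Proposition 3.4. ■

# 4 Future Work

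Our reduction uses parallel edges, as does the original one. For fixed $n$ this cannot be avoided, since a simple graph then has only a bounded number of subgraphs. For simple graphs of growing size, a different reduction rules out ratios of $O(n^{1-\epsilon})$ unless $P=NP$ [11, Corollary 5.7 and Remark 5.8].

**Open Question 1** Is there a comparably short reduction that gives a gap of $\Omega(n)$ on simple graphs?

The latency functions of the ladder are flat up to a threshold, and polynomials with non-negative coefficients can imitate this only roughly. The hardness proof for such polynomials [11, Theorem 5.6] is longer than the one for general latency functions.

**Open Question 2** Can a decomposition into stages simplify that proof as well?
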